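# Rank correlations for mixed ordinal data cannot be freed from the cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous data from a Gaussian copula, Kendall's formula recovers the latent correlation with no reference to the margins. Its extensions to ordinal data all involve the unknown cutoffs. We prove that this is unavoidable. For an ordinal and a continuous variable, at every sample size and all but finitely many correlations, the rank pattern is a complete statistic for the cutoffs. Hence no correction for ties has an expectation free of the cutoffs, and the correlation is not identified from the ranks in groups of any fixed size with group-specific margins. The proof combines Gaussian reduction formulas with the free Lie algebra. We then determine the price of such heterogeneity. With $N$ groups of size $m$, the parametric rate is uniformly attainable if and only if $m$ is at least of order $\log N$. If the continuous variable has the same margin in all groups, an exact cutoff-free identity exists already for $m=2$, and the minimax rate at fixed $m$ is $N^{-1/8}$.

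*Keywords:* Bridge function, completeness, Gaussian copula model, graphical models, incidental parameters, Kendall's $\tau$, mixed data, ordinal data

## 1 Introduction

Ordinal measurements often arrive in groups. Clinicians grade their own patients, courts classify their own defendants, and laboratories score their own batches. The dependence among the underlying traits may be common to all groups even though each group uses the scale differently. The latent Gaussian copula model of Fan et al. (2017) suits this situation, since it separates a correlation matrix from unknown marginal transformations.

For two continuous variables the separation is perfect: $\tau=(2/\pi)\arcsin\rho$, whatever the margins (Kendall, 1948). Ties spoil this formula. Kendall's $\tau^b$ (Kendall, 1945), the gamma of Goodman and Kruskal (1954) and the $d$ of Somers (1962) correct for them by renormalizing. A more recent approach inverts a *bridge function* relating $\tau$ to $\rho$. Fan et al. (2017) derived it for binary data. Quan, Booth and Wells (2018) derived it for a $p$-level and a continuous variable, and also approximated the bridge function of $\tau^b$. Further cases are treated by Feng and Ning (2019), Yoon et al. (2020) and Dey and Zipunnikov (2022), and a polychoric alternative by Göbler et al. (2022). All these methods must estimate the cutoffs. That is harmless in one large sample, but not in many small ones.

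We ask whether some better statistic, perhaps comparing many observations at once, would remove the cutoffs altogether. Our main result, Theorem 3.2, says that none does. We then find how large the groups must be to compensate.

| Pair of variables | Cutoff-free bridge | Fixed $m$, $N\to\infty$ | Group size for rate $(Nm)^{-1/2}$ |
|---|---|---|---|
| continuous, continuous (known) | degree 2 | rate $N^{-1/2}$ | $2$ |
| ordinal, continuous | none | not identified from ranks | order $\log N$ |
| ordinal, ordinal | none | not identified | order $\log N$ |
| ordinal, continuous with a shared margin | degree 2, for $\rho^2$ | rate $N^{-1/8}$ | order $\log N$ |

The closest earlier work concerns incidental parameters (Neyman and Scott, 1948) in panel regression. Chamberlain (2010) connected identification in two-period binary panels to linear dependence among the outcome probabilities, and Bonhomme (2012) made the search for such dependence systematic. Davezies et al. (2023) showed that new identities can appear with more periods, so a result at one sample size does not settle the others. Dhaene and Weidner (2023) report numerical evidence that a probit panel has no exact identity, and iterate bias corrections in the tradition of Hahn and Newey (2004). In those models the regressor is observed. Here only its ranks are available, and the outcome probabilities are Gaussian orthant integrals of unbounded dimension. The last row of the table shows that this difference matters.

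Section 2 defines the model. Section 3 establishes completeness and its consequences. Section 4 constructs estimators for grouped data and gives matching lower bounds. Section 5 discusses what remains open. Proofs are in the appendix.

## 2 Background

### 2.1 The latent Gaussian copula model with group-specific margins

**Definition 1** (Grouped model). For groups $s=1,\dots,N$ and observations $i=1,\dots,m$, let $\mathbf Z_{si}\sim N_d(\mathbf 0,\Sigma)$ be independent, where $\Sigma$ is a correlation matrix. We observe $X_{sij}=f_{sj}(Z_{sij})$, where the $f_{sj}$ are unknown nondecreasing functions.

A variable is continuous if its function is strictly increasing. It is $p$-level ordinal if it takes the value $l\in\{0,\dots,p-1\}$ when its latent value lies in $(\Delta_l,\Delta_{l+1}]$, where $-\infty=\Delta_0<\Delta_1<\dots<\Delta_p=\infty$. The usual model is the case $N=1$. The latent graph is the support of $\Omega=\Sigma^{-1}$.

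For one pair of variables, write $(X,Y)$ for the observed values, $(U,V)$ for the latent values and $\rho\in(-1,1)$ for their correlation. Put $\sigma^2=1-\rho^2$ and $t=\rho^2/\sigma^2$. We write $\phi$, $\Phi$ and $\Phi_2$ for the normal density, distribution function and bivariate distribution function, and $H_j$ for the monic Hermite polynomials. Mehler's formula gives

$$\mathbb P(U\le a\mid V=v)=\Phi\Big(\frac{a-\rho v}{\sigma}\Big)=\Phi(a)-\sum_{j\ge1}\frac{\rho^j}{j!}H_{j-1}(a)\phi(a)H_j(v).\tag{1}$$

### 2.2 Rank patterns and bridge functions

**Definition 2** (Rank pattern). The rank pattern $W$ of a group is the unordered list of its $m$ pairs, with ordinal coordinates recorded by their level and continuous coordinates by their rank in the group.

For two ordinal variables, $W$ is the contingency table. For ordinal $X$ and continuous $Y$, it is the word in $\{0,\dots,p-1\}^m$ obtained by listing the $X$ values in increasing order of $Y$. The sample versions of $\tau^a$, $\tau^b$, gamma, Somers' $d$ and Spearman's coefficient are functions of $W$. So are the estimators obtained by inverting bridge functions at estimated cutoffs.

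**Definition 3** (Cutoff-free bridge). A cutoff-free bridge of degree $m$ consists of functions $h_1$ and $h_2\not\equiv0$ and a strictly monotone $F$ such that
$$\mathbb E\,h_1(W)=F(\rho)\,\mathbb E\,h_2(W)$$
for all $\rho$ in an open interval and all cutoffs in a nonempty open set.

Kendall's formula has this form with $m=2$ and $h_2=1$. The ratio allows normalizations such as gamma. For two binary variables from the copula of Plackett (1965), gamma is indeed a cutoff-free bridge, so the answer depends on the copula.

## 3 Completeness of the rank pattern

We call $W$ *complete at $\rho$* if $h\equiv0$ whenever $\mathbb E\,h(W)=0$ for all cutoffs in some nonempty open set. Equivalently, the pattern probabilities are linearly independent functions of the cutoffs on every such set. This fails at $\rho=0$ when $m\ge 2$, because the two variables can then be permuted against each other.

### 3.1 Ordinal and ordinal data

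**Theorem 3.1.** For two ordinal variables with any numbers $p,q\ge2$ of levels, and any $m$, the pattern $W$ is complete at every $\rho\ne0$.

The proof in Appendix A1 is a short comparison of tail orders.

### 3.2 Ordinal and continuous data

**Theorem 3.2.** Let $X$ be $p$-level ordinal, $p\ge2$, and let $Y$ be continuous. For every $m$ there is a finite set $\mathcal E_{m,p}$ of algebraic numbers such that $W$ is complete at every $\rho\in(-1,1)\setminus\mathcal E_{m,p}$.

There are now $p^m$ probabilities but only $p-1$ cutoffs, and the probabilities no longer factor over observations. We separate them using three lemmas.

For a word $w\in\{1,\dots,p\}^m$, let
$$M_w(\Delta)=\mathbb P(V_1<\dots<V_m,\ U_i\le\Delta_{w_i}\text{ for all }i).$$
The letter $p$ imposes no constraint and is called *free*. The functions $m!\,M_w$ are cumulative sums of the pattern probabilities, so it suffices to prove that they are linearly independent.

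Fix $b\in(0,\infty)^{p-1}$ and move along the line $\Delta=zb$. The event is defined by the order constraints $V_i-V_{i+1}\le0$ and the cut constraints $U_i\le zb_{w_i}$, $w_i<p$. Condition on a set $F$ of these constraints holding with equality, and let $g_F(z)$ be the conditional probability of all the others. A single constraint $e\notin F$ has conditional probability $\Phi(z\lambda_{F,e})$ for some number $\lambda_{F,e}$.

A *path* is a possibly empty sequence of distinct constraints $e_1,\dots,e_j$ such that every $\lambda_i=\lambda_{\{e_1,\dots,e_{i-1}\},e_i}$ is nonzero. For positive $\lambda_1,\dots,\lambda_j$, define
$$I_\emptyset=1,\qquad I_{\lambda_1\dots\lambda_j}(z)=\int_0^z\lambda_1\phi(\lambda_1x)\,I_{\lambda_2\dots\lambda_j}(x)\,dx .$$

**Lemma 3.1.** We have
$$M_w(zb)=\sum_{\text{paths}}\Big(\prod_{i}\operatorname{sign}\lambda_i\Big)\,g_{\{e_1,\dots,e_j\}}(0)\,I_{|\lambda_1|\dots|\lambda_j|}(z).$$

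This iterates a reduction formula of the kind used by Plackett (1954).

**Lemma 3.2.** The functions $I_{\lambda_1\dots\lambda_j}$, indexed by finite sequences of positive numbers, are linearly independent.

This is an instance of a known principle for iterated integrals (Chen, 1977; Deneufchâtel et al., 2011). We include a proof.

It remains to read a path from its sequence of $\lambda$'s. Setting an order constraint to equality *merges* two adjacent blocks of observations. Setting a cut constraint to equality *pins* an observation, whose *label* is its letter $w_i$. A block has *type* $(n,k,\beta)$ if it has $n$ members, $k$ of them are pinned, and $\beta$ is the sum of $b_{w_i}$ over the pinned members. Put $\nu=n+tk$.

Given $F$, the blocks are independent. The common value of $V$ in a block is normal with mean $z\rho\beta/(\sigma^2\nu)$ and variance $1/\nu$. Therefore

$$\lambda=\frac{b_l\nu-t\beta}{\sigma\sqrt{\nu(\nu+t)}}\quad\text{for a pin with label }l,\qquad \lambda=\frac{\rho}{\sigma^2}\,\frac{\beta'\nu-\beta\nu'}{\sqrt{\nu\nu'(\nu+\nu')}}\quad\text{for a merge},\tag{2}$$

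where primes refer to the right-hand block. In both cases $\sigma^2\lambda^2$ is a rational function of $(t,b)$, which we call the *code* of the move. An *absorption* is a merge of an unpinned singleton with a block having $k\ge1$.

**Lemma 3.3.** Consider moves on paths. A move with the code of a pin is a pin with the same label in a block of the same type. A move with the code of an absorption is an absorption into a block of the same type.

The code of an absorption does not reveal the side on which the singleton joins, but the sign of $\lambda$ does. Summing over the two sides therefore produces a commutator of words. Products of commutators span all words, and this leads to Theorem 3.2 (Appendix A5).

### 3.3 Consequences

**Corollary 3.1.** Suppose at least one of the two variables is ordinal, and let $m$ be arbitrary.

(a) There is no cutoff-free bridge of degree $m$.

(b) At a nonexceptional $\rho$, a statistic $h(W)$ whose expectation does not depend on the cutoffs is constant. In particular, a test based on $W$ with the same rejection probability for all cutoffs ignores the data.

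(c) Let $\rho$ be nonexceptional, and draw the cutoffs from the uniform distribution $G$ on a compact box with nonempty interior. For every $\rho'$ close enough to $\rho$, there is a distribution $G'$ on that box such that $(\rho,G)$ and $(\rho',G')$ give $W$ the same law. Hence, for fixed $m$, no estimator based on the $N$ patterns is uniformly consistent on any open interval of correlations.

Part (b) applies to a single sample of any size. It covers $\tau^b$ exactly, with no Taylor approximation.

## 4 Methodology for grouped data

### 4.1 Estimating correlations with arbitrary margins

The cutoffs cannot be removed exactly, but their effect can be made exponentially small in $m$. Describe a $2\times2$ table by $\pi=(u,v,y)$, whose cells are $y$, $u-y$, $v-y$ and $1-u-v+y$. When the cells are positive, let $R(\pi)$ be the tetrachoric correlation, defined by
$$\Phi_2\{\Phi^{-1}(u),\Phi^{-1}(v);R(\pi)\}=y.$$

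Fix a pair $(j,k)$ and two tuning constants $\gamma$ and $c_0$. In each group take three disjoint parts of size $m_0=\lfloor m/3\rfloor$, and put $K=\lfloor c_0m_0\rfloor$.

1. In the first part, choose for each variable the smallest observed value at which its empirical distribution function is closest to $1/2$. For every other observation, let $\xi_i\in\{0,1\}^3$ consist of the two indicators of not exceeding these values, and their product.
2. Let $\hat\pi$ be the mean of $\xi_i$ over the second part. Put $J_s=1$ if all four cells of $\hat\pi$ are at least $\gamma$, and $J_s=0$ otherwise.
3. For a multi-index $\alpha$, let $Q_\alpha$ be $\alpha!\,(m_0-|\alpha|)!/m_0!$ times the coefficient of $\theta^\alpha$ in $\prod_i\{1+\theta^T(\xi_i-\hat\pi)\}$, the product running over the third part. If $J_s=1$, let $T_s$ be $\sum_{|\alpha|\le K}\partial^\alpha R(\hat\pi)Q_\alpha/\alpha!$, clipped to $[-2,2]$.

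The estimator is $\hat\Sigma_{jk}=\sum_sJ_sT_s/\sum_sJ_s$, clipped to $[-1,1]$, with $0/0=0$ and $\hat\Sigma_{jj}=1$. It uses only within-group ranks and does not require the variable types. Unbiased estimation of a polynomial approximation is a standard device in functional estimation, as is the moment matching behind our lower bounds (Lepski et al., 1999; Wu and Yang, 2016).

### 4.2 Ordinal and continuous data with a shared continuous margin

Suppose now that $X$ has group-specific cutoffs, but that $Y$ has the same unknown continuous margin in every group. Then $V$ can be recovered from ranks across groups. For two observations in one group, put $D_{il}=I(X_i<l)$ and
$$S=-\sum_{l=1}^{p-1}D_{1l}V_1,\qquad A=\sum_{l=1}^{p-1}D_{1l}D_{2l}V_1V_2,$$
$$B=\sum_{l=1}^{p-1}D_{1l}D_{2l}\{H_2(V_1)H_2(V_2)-H_1(V_1)H_3(V_2)\}.$$

**Lemma 4.1.** For all cutoffs, $\mathbb ES=\rho\sum_l\phi(\Delta_l)$, $\mathbb EA=\rho^2\sum_l\phi(\Delta_l)^2$, and $\mathbb EB=\rho^2\,\mathbb EA$.

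Take two observations from each group. Replace the $V$ value of pooled rank $i$ by $2N\int_{(i-1)/2N}^{i/2N}\Phi^{-1}(u)\,du$, and let $\hat S,\hat A,\hat B$ be the resulting averages over groups. Define
$$\tilde\rho=\operatorname{sign}(\hat S)\,\min\Big\{1,\ \big(\hat B_+/\max(\hat A,N^{-1/4})\big)^{1/2}\Big\}.$$

### 4.3 Theoretical results

*Assumption 1* (bounded correlations). There is $\delta>0$ with $|\Sigma_{jk}|\le1-\delta$ for $j\ne k$.

*Assumption 2* (enough informative groups). There is $\kappa>0$ such that, for each pair, at least $\kappa N$ groups have no atom of mass above $1-\kappa$ in either margin.

The remaining groups are unrestricted.

**Theorem 4.1.** Under Assumptions 1 and 2, there are positive $\gamma,c_0,c,C$ depending only on $(\delta,\kappa)$ such that, for all $x>0$,
$$\mathbb P\big(|\hat\Sigma_{jk}-\Sigma_{jk}|>x+Ce^{-cm}\big)\le3\exp(-cNmx^2).$$

**Corollary 4.1.** With probability at least $1-d^{-1}$,
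$$\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le\epsilon:=C'\Big\{\sqrt{\frac{\log d}{Nm}}+e^{-cm}\Big\}.$$
If the columns of $\Omega$ have $\ell_1$ norm at most $L$, then on the same event the CLIME estimator (Cai et al., 2011) with tuning parameter $L\epsilon$ has entrywise error at most $2L^2\epsilon$.

For $m\ge C\log N$ with $C$ large enough, this is the rate obtained when the latent Gaussian sample is observed.

**Theorem 4.2.** In the setting of Section 4.2, let $m\ge2$ and let all cutoffs lie in $[-M,M]$. Then, with $C=C(p,M)$,
$$\mathbb E|\tilde\rho-\rho|\le C\min\{N^{-1/8},\ N^{-1/2}|\rho|^{-3}\}.$$

The lower bounds need a quantitative form of linear independence. It is related to the transcendence measures of Coman and Poletsky (2007).

**Lemma 4.2.** Let $G$ be uniform on a nondegenerate compact interval, and let $K\ge1$. There is $C$ such that, for every $m\ge1$, the Gram matrix in $L^2(G)$ of the functions
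$$\Phi(a)^i\,a^j\,\phi(a)^k,\qquad 0\le i\le m,\quad 0\le j,k\le K,$$
has smallest eigenvalue at least $e^{-Cm}$.

**Theorem 4.3.** Fix $M>0$.

(a) Let $X$ be $p$-level ordinal with group-specific cutoffs in $[-M,M]$, and suppose that $V$ itself is observed. There is $C=C(p,M)$ such that, for all $N$ and $m$, every estimator satisfies
$$\sup\mathbb E|\hat\rho-\rho|\ge N^{-1/8}e^{-Cm},$$
where the supremum is over $|\rho|\le1/4$ and the cutoffs.

(b) Consider three binary variables. The first has group-specific cutoffs in $[-M,M]$, and the others have cutoff $0$. For every $\varepsilon>0$ there is $c>0$ with the following property. If $N\to\infty$ and $m\le c\log N$, there are correlation matrices $\Sigma^0,\Sigma^1$ tending to the identity, with
$$\Omega^0_{23}=0,\qquad|\Omega^1_{23}|\ge N^{-\varepsilon},\qquad|\Sigma^1_{12}-\Sigma^0_{12}|\ge N^{-\varepsilon},$$
such that the worst-case type I and type II errors of any test between them sum to at least $1-o(1)$.

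Part (a) applies to a second variable of any type, since that variable is a function of $V$. It shows that the rate $(Nm)^{-1/2}$ is unattainable for $m\le c\log N$ with $c$ small, and that the exponent $1/8$ in Theorem 4.2 is sharp. Part (b) shows that for binary data with $m=o(\log N)$, no polynomial rate is possible for the correlations or for edge detection.

## 5 Conclusion and Discussion

Kendall's formula has no analogue in within-sample ranks once one variable is ordinal, however many levels it has. The dependence of bridge functions on cutoffs is thus a property of the model. Under heterogeneous margins it costs a group size of order $\log N$.

Several questions remain.

- We do not know whether $\mathcal E_{m,p}$ must contain any nonzero point.
- Theorem 3.2 concerns the rank pattern of one pair. It leaves open whether further correlated continuous variables could restore identification.
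- The lower bounds in Theorem 4.3 use weak correlations. For correlations bounded away from zero, we show that rank-based estimation needs $m\to\infty$, but not how fast.
- The constants in Theorem 4.1 are not suitable for practice, and we have not studied the estimators numerically.

## Appendix

The constants $c,C$ may change from line to line. All probabilities below are entire functions of the cutoffs. This follows by integrating the middle expression in (1) and using $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$. A linear relation on an open set of cutoffs therefore holds for all real cutoffs, ordered or not.

### A1. Proof of Theorem 3.1

Reversing the second variable, we may assume $\rho<0$. Call the two sets of cutoffs $a_l$ and $b_k$. The expectation of $h(W)$ is a polynomial in
$$\Phi(a_l),\qquad\Phi(b_k),\qquad\Phi_2(a_l,b_k;\rho).$$
By completeness of the full multinomial family, this polynomial is zero only if $h\equiv0$. So it suffices to show that these functions are algebraically independent.

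Fix $b$ with coordinates linearly independent over $\mathbb Q$. Write $\Phi_2(a,b_k;\rho)=\int_{-\infty}^a\phi(x)\Phi\{(b_k-\rho x)/\sigma\}\,dx$. As $a\to-\infty$, Mills' ratio gives
$$\log\Big\{\Phi(a)^i\prod_k\Phi_2(a,b_k;\rho)^{j_k}\Big\}=-\frac{a^2}2\Big(i+\frac{\sum_kj_k}{\sigma^2}\Big)+\frac{\rho a}{\sigma^2}\sum_kj_kb_k+O(\log|a|).$$
The ratio of any two distinct monomials tends to $0$ or $\infty$, so the monomials are linearly independent. Their products over the separate variables $a_1,\dots,a_{p-1}$ are then independent too. The coefficients in any algebraic relation are polynomials in the $\Phi(b_k)$. They vanish for a dense set of $b$, and hence identically. ∎

### A2. Proof of Lemma 3.1

The linear forms defining the constraints have a nonsingular joint normal law. Given $F$, the remaining forms have means linear in $z$ and a covariance free of $z$. Hence $g_F(z)=\mathbb P(\zeta_e\le z\lambda_{F,e},\ e\notin F)$ for a fixed nonsingular normal vector $\zeta$ with standard margins. Differentiation gives
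$$g_F'(z)=\sum_{e\notin F}\lambda_{F,e}\,\phi(z\lambda_{F,e})\,g_{F\cup\{e\}}(z).$$
Integrate from $0$ and iterate, starting from $g_\emptyset(z)=M_w(zb)$. ∎

### A3. Proof of Lemma 3.2

Let $\mathcal K$ be the field generated over $\mathbb R(z)$ by the functions $e^{-cz^2}$, $c\in\mathbb R$. These exponentials are linearly independent over $\mathbb R(z)$. So $\mathcal K$ embeds, compatibly with differentiation, in the field of formal series $\sum_cr_c(z)e^{-cz^2}$ with coefficients in $\mathbb R(z)$ and well-ordered support.

Suppose a finite sum $\sum_{\lambda>0}\alpha_\lambda\phi(\lambda z)$ with real coefficients is a derivative in $\mathcal K$. Comparing coefficients, $r'-\lambda^2zr=\alpha_\lambda/\sqrt{2\pi}$ has a rational solution $r$. A pole of $r$ would give $r'$ a pole of higher order. A nonzero polynomial $r$ would give the left side positive degree. Thus every $\alpha_\lambda$ is zero.

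Now suppose $\sum f_{\boldsymbol\lambda}I_{\boldsymbol\lambda}=0$ is a nontrivial relation over $\mathcal K$. Choose it with the smallest maximal length $j$, and then with the fewest terms of length $j$. Necessarily $j\ge1$. Normalize one such term, indexed by $\lambda_1\boldsymbol\mu$, to have coefficient $1$. Differentiating gives
$$\sum_{\boldsymbol\lambda}\Big\{f_{\boldsymbol\lambda}'+\sum_{\lambda}\lambda\phi(\lambda z)f_{\lambda\boldsymbol\lambda}\Big\}I_{\boldsymbol\lambda}=0.$$
By minimality, all the braces vanish. The coefficients $f_{\boldsymbol\lambda}$ of length $j$ are therefore constants, and $f'_{\boldsymbol\mu}=-\sum_\lambda\lambda\phi(\lambda z)f_{\lambda\boldsymbol\mu}$. Since $f_{\lambda_1\boldsymbol\mu}=1$, this contradicts the previous paragraph. ∎

### A4. Proof of Lemma 3.3

Merging two blocks without pins gives $\lambda=0$. On a path, a block without pins is therefore a singleton.

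At $t=0$, every merge has code $0$, while a pin with label $l$ has code $b_l^2$. This distinguishes pins from merges and determines the label.

The code of a pin is
$$\frac{(b_l\nu-t\beta)^2}{(n+tk)\{n+t(k+1)\}}.$$
For $k=0$ it equals $b_l^2/(1+t)$, which has one pole in $t$. For $k\ge1$, the numerator equals $(n\beta/k)^2$ at $t=-n/k$ and $\{n(b_l+\beta)/(k+1)\}^2$ at $t=-n/(k+1)$. So there are two poles. They determine $n$ and $k$, and the residue at the first determines $\beta$.

The code of an absorption is $t\beta^2/\{\nu(\nu+1)\}$, which has exact order $t^{-1}$ as $t\to\infty$. For a merge with $k,k'\ge1$, the code has order $1$ if $\beta'k\ne\beta k'$, and is $O(t^{-2})$ otherwise. So only absorptions have order $t^{-1}$. Their poles $-n/k$ and $-(n+1)/k$ determine $n$ and $k$, and then $\beta$ is determined. ∎

### A5. Proof of Theorem 3.2

*Step 1: choice of $\rho$ and $b$.* Words of length $m$ give finitely many codes; add the zero function to this list. Each code is a quadratic form in $b$ with coefficients in $\mathbb Q(t)$. Let $\mathcal E_{m,p}$ consist of $0$ and the values of $\rho$ at which two different codes become the same quadratic form. This is a finite set of algebraic numbers.

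For $\rho\notin\mathcal E_{m,p}$, choose $b\in(0,\infty)^{p-1}$ so that different codes take different values. Then two moves have equal $|\lambda|$ exactly when they have the same code.

*Step 2: reduction to products of brackets.* Suppose $\sum_wc(w)M_w=0$ with $c\not\equiv0$. Let $k^*$ be the largest number of non-free letters in a word with $c(w)\ne0$. Extend $c$ linearly to noncommutative polynomials in the letters, and write $[P,Q]=PQ-QP$.

Let $\mathcal F_r$ be the span of the products of at most $r$ iterated commutators that have $m$ letters in total, exactly $k^*$ of them non-free. A single letter counts as a commutator. Then $\mathcal F_0=\{0\}$, and $\mathcal F_m$ contains every word with $k^*$ non-free letters. We show by induction on $r$ that $c$ vanishes on $\mathcal F_r$, which is a contradiction.

Assume $c$ vanishes on $\mathcal F_{r-1}$. We use two elementary facts (see Reutenauer, 1993).

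- Permuting the factors of a product of $r$ commutators changes it by an element of $\mathcal F_{r-1}$.
- By the Jacobi identity, a commutator containing a letter $l$ is a linear combination of left-normed brackets $[\dots[[l,l_2],l_3],\dots,l_n]$ that begin with $l$.

Commutators of length at least two in the free letter alone vanish. It therefore suffices to show that $c$ vanishes on the products
$$\Pi(x)=L_1L_2\cdots L_q\,p^{\,r-q}.$$
Here the $L_i$ are left-normed brackets beginning with non-free letters, of lengths $n_1\ge\dots\ge n_q$, and $x=(x_1,x_2,\dots)$ lists their letters in order. Fix $q$ and the lengths.

*Step 3: a schedule of moves.* Read $x$ from left to right.

- If position $j$ begins a bracket, pin a new singleton with label $x_j$. It becomes the current block.
- Otherwise, absorb an unpinned singleton into the current block. Then, if $x_j\ne p$, pin a member of that block with label $x_j$.

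The schedule has $k^*$ pins. All its moves have nonzero codes, so it defines a sequence $\boldsymbol\lambda$ of positive numbers $|\lambda_i|$. By Lemmas 3.1 and 3.2, the coefficient of $I_{\boldsymbol\lambda}$ in $\sum_wc(w)M_w(zb)$ is zero. We now compute that coefficient.

*Step 4: the contributing paths.* Consider a word $w$ with $c(w)\ne0$, and a path for $w$ with sequence $\boldsymbol\lambda$. By Lemma 3.3, each move has the scheduled kind, label and block type. There are $k^*$ pins, so $w$ has exactly $k^*$ non-free letters and all of them end up pinned.

Every absorption goes into the current block. Indeed, while the $i$th block is still growing its size is less than $n_i$, whereas the earlier blocks have sizes at least $n_i$. The path thus ends with blocks of sizes $n_1,\dots,n_q$ and with $r-q$ untouched singletons, which must be free.

Number the observations in the order in which the path first touches them, and let $y_j$ be the letter of observation $j$. The word and the path are determined by, and determine, the following data:

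1. the sequence $y$, together with the observation to which each pin is applied;
2. the side, left or right, of each absorption;
3. the left-to-right arrangement of the $r$ final blocks, with the untouched singletons not distinguished.

The codes depend only on item 1, so items 2 and 3 can be chosen freely. Let $\mu(y)$ be the number of pin assignments for $y$ that produce $\boldsymbol\lambda$.

By (2), the sign of each pin is fixed by the schedule. An absorption has sign $\operatorname{sign}\rho$ if the singleton is on the left, and the opposite sign if it is on the right. Summing the signed words over item 2 therefore replaces each block by its left-normed bracket in the letters of $y$, up to an overall sign that does not depend on $y$.

At the end of the path no cut constraint remains. So $g_F(0)$ is the probability that $r$ independent centered normal variables, one for each block, appear in the arrangement of item 3. These probabilities sum to $1/(r-q)!$. By the induction hypothesis, the value of $c$ on the product of brackets does not depend on the arrangement. The vanishing coefficient is therefore

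$$\pm\frac1{(r-q)!}\sum_y\mu(y)\,c\{\Pi(y)\}=0.\tag{3}$$

*Step 5: triangularity.* Put $\operatorname{pos}(x)=\sum_{j:x_j\ne p}j$. Suppose $\mu(y)>0$. Every bracket of $y$ begins with a non-free letter, so $\Pi(y)$ is a product of the same form. The pin scheduled at position $j$ is applied to an observation numbered at most $j$, and each non-free observation is pinned exactly once. Hence $\operatorname{pos}(y)\le\operatorname{pos}(x)$.

Equality forces the pin at position $j$ to be applied to observation $j$ for every $j$, and then $y=x$. Also $\mu(x)\ge1$. Induction on $\operatorname{pos}(x)$ in (3) gives $c\{\Pi(x)\}=0$ for all $x$. Thus $c$ vanishes on $\mathcal F_r$. ∎

### A6. Proof of Corollary 3.1

For (a), completeness gives $h_1=F(\rho)h_2$ at every nonexceptional $\rho$ in the interval. Two such values force $h_2\equiv0$. For (b), apply completeness to $h-\mathbb Eh$.

For (c), we use a fact that is also needed in A10. Let $f$ be a vector of bounded functions with invertible Gram matrix $\Gamma=\int ff^T\,dG$. Then

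$$dG'=(1+f^T\Gamma^{-1}v)\,dG\quad\text{satisfies}\quad\int f\,dG'=\int f\,dG+v,\tag{4}$$

and $G'$ is nonnegative if $\|v\|_2\sup\|f\|_2\le\lambda_{\min}(\Gamma)$.

Let $f_\rho$ be the vector of pattern probabilities. Its Gram matrix is invertible by completeness, and is continuous in $\rho$. Apply (4) with $f=f_{\rho'}$ and $v=\int(f_\rho-f_{\rho'})\,dG$, which is small for $\rho'$ near $\rho$. Summing the coordinates shows that $G'$ has mass one. If the cutoffs are drawn independently across groups, the $N$ patterns have the same joint law under $(\rho,G)$ and $(\rho',G')$. ∎

### A7. Proofs of Theorem 4.1 and Corollary 4.1

Write $\rho=\Sigma_{jk}$. By enlarging $C$, we may assume that $m$ exceeds any given constant. We may also assume $x\le2$. Norms of vectors in this proof are maximum norms.

*Retained groups.* In an informative group, each marginal distribution function takes a value in $[\kappa/2,1-\kappa/2]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, both chosen cuts have marginal probabilities in $[\kappa/4,1-\kappa/4]$, except with probability $Ce^{-cm}$.

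Let $2\gamma$ be the smallest Gaussian cell probability over such margins and $|\rho|\le1-\delta$. Hoeffding's inequality gives $\mathbb P(J_s=0)\le Ce^{-cm}$ for informative groups. Hence
$$\mathbb P\Big(\sum_sJ_s<\kappa N/2\Big)\le2^N(Ce^{-cm})^{\kappa N/2}\le e^{-c'Nm}.$$

*The series.* The function $R$ is real analytic by the implicit function theorem. By compactness, there is $r\in(0,\gamma/8)$ such that $R$ is holomorphic and bounded by $2$ on the polydisc of radius $r$ about every table with cells at least $\gamma$. Thus $|\partial^\alpha R(\hat\pi)/\alpha!|\le2r^{-|\alpha|}$ when $J_s=1$. Set
$$\eta=\frac{r}{24e^8},\qquad c_0=\frac{\eta^2}{4\log(3/r)}.$$

Consider any group, informative or not. Let $\pi$ be the mean of $\xi_i$ given the first part, let $\tilde\pi$ be its average over the third part, and put $D=\|\tilde\pi-\hat\pi\|$. Given the first two parts, $Q_\alpha$ is the U-statistic with mean $(\pi-\hat\pi)^\alpha$, and $|Q_\alpha|\le1$.

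Since $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$, the product in Step 3 has modulus at most $\exp(3\varrho m_0D+9\varrho^2m_0/2)$ on the polydisc of radius $\varrho$. For $|\alpha|=j\ge1$, take $\varrho=j/\{m_0(D+\sqrt{j/m_0})\}$. Cauchy's estimate and $\alpha!\,(m_0-j)!/m_0!\le(j/m_0)^j$ give
$$|Q_\alpha|\le e^{8j}\big(D+\sqrt{j/m_0}\big)^j.$$

Let $T$ be the unclipped sum. There are at most $3^j$ indices of order $j$, and $K\le\eta^2m_0$. When $D\le\eta$, each brace below is therefore at most $1/4$, and

$$|T-R(\hat\pi)|\le2\sum_{j=1}^K\Big\{\frac{3e^8}r\big(D+\sqrt{j/m_0}\big)\Big\}^j\le\min\big\{2/3,\ C(D+m^{-1/2})\big\}.\tag{5}$$

In particular, no clipping occurs when $D\le\eta$. In all cases, $|T|\le4(3/r)^K\le4e^{m_0\eta^2/4}$.

*Bias.* Put $E_s=J_s(T_s-\rho)$, so that $|E_s|\le3$. The event $\|\hat\pi-\pi\|>\eta/2$ has probability at most $6e^{-m_0\eta^2/2}$. Off this event, if $J_s=1$, then $\pi$ is a table with positive cells obtained by dichotomizing $(U,V)$. So $R(\pi)=\rho$.

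The conditional mean of $T$ is then the Taylor polynomial of $R$ about $\hat\pi$ evaluated at $\pi$, which is within $2^{-K}$ of $\rho$. Clipping requires $\|\tilde\pi-\pi\|>\eta/2$, so it changes this mean by at most $24e^{-m_0\eta^2/4}$. Hence $|\mathbb EE_s|\le Ce^{-cm}$.

*Fluctuations.* Let $D^*=\|\hat\pi-\pi\|+\|\tilde\pi-\pi\|$. If $D^*\le\eta/2$, then (5) gives $|E_s|\le C(D^*+m^{-1/2})$. Otherwise the same bound follows from $|E_s|\le3$. By Hoeffding's inequality, $E_s-\mathbb EE_s$ is thus sub-Gaussian with variance proxy $C/m$.

The groups are independent, and $|\hat\Sigma_{jk}-\rho|\le2|\sum_sE_s|/(\kappa N)$ when $\sum_sJ_s\ge\kappa N/2$. This proves the theorem.

The first claim of the corollary follows by a union bound. For the second, the $k$th CLIME column $\hat\omega$ minimizes $\|\omega\|_1$ subject to $\|\hat\Sigma\omega-e_k\|\le L\epsilon$. The true column is feasible, so $\|\hat\omega\|_1\le L$ and $\|\Sigma\hat\omega-e_k\|\le2L\epsilon$. Now multiply by $\Omega$. ∎

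### A8. Proofs of Lemma 4.1 and Theorem 4.2

By (1), $\mathbb E\{D_{1l}H_j(V_1)\}=-\rho^jH_{j-1}(\Delta_l)\phi(\Delta_l)$. The lemma follows from independence of the two observations and the identity $H_1^2-H_0H_2=1$.

For the theorem we use a bound of Bobkov and Ledoux (2019, Theorem 5.3). For a standard normal sample of size $n$, with empirical distribution function $F_n$, and for $1\le q<2$,
$$\mathbb E\int_0^1|F_n^{-1}-\Phi^{-1}|^q\le C_qn^{-q/2}.$$
By Jensen's inequality and exchangeability, each score $\hat V$ satisfies $\|\hat V-V\|_{3/2}\le CN^{-1/2}$. Its absolute moments are at most those of $V$.

The kernels $S,A,B$ are polynomials of degree at most four in $(V_1,V_2)$, with bounded coefficients. Hölder's inequality with exponents $3/2$ and $3$ shows that substituting the scores changes them by $O(N^{-1/2})$ in mean. Let $\bar S,\bar A,\bar B$ be the averages over groups of the expectations in Lemma 4.1. Then
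$$e=|\hat S-\bar S|+|\hat A-\bar A|+|\hat B-\bar B|\quad\text{satisfies}\quad\mathbb Ee\le CN^{-1/2}.$$
Moreover, $c\rho^2\le\bar A\le C\rho^2$ and $\bar B=\rho^2\bar A$, while $\bar S$ has the sign of $\rho$ and $|\bar S|\ge c|\rho|$.

If $|\rho|\le C_0N^{-1/8}$, then $\tilde\rho^2\le N^{1/4}(C\rho^4+e)$. Hence $\mathbb E|\tilde\rho-\rho|\le CN^{-1/8}$.

If $|\rho|>C_0N^{-1/8}$ with $C_0$ large, then $\bar A\ge2N^{-1/4}$. On the event $e\le c'\rho^2$, with $c'$ small, the sign is correct and $\hat A\ge\bar A/2$. There,
$$|\tilde\rho-\rho|\le\frac{|\hat B-\rho^2\hat A|}{\hat A\,|\rho|}\le\frac{Ce}{|\rho|^3}.$$
Off that event, $|\tilde\rho-\rho|\le2\le Ce/\rho^2$. Taking expectations completes the proof. ∎

### A9. Proof of Lemma 4.2

Let $f(a)=\sum_{j,k}q_{jk}\{\Phi(a)\}\,a^j\phi(a)^k$, where the $q_{jk}$ are polynomials of degree at most $m$ whose coefficients have total Euclidean norm $1$. We must show that $\|f\|_{L^2(G)}\ge e^{-Cm}$.

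*Complex solutions of $\Phi(a)=1/2$.* The function $\Phi-1/2$ is odd and entire of order two. If it had finitely many zeros, Hadamard's theorem would make it a polynomial times the exponential of a quadratic. Its nonzero limit at $+\infty$ would force that polynomial to be constant, which contradicts the zero at the origin. So it has infinitely many zeros with $\operatorname{Re}a\le0$.

In that half-plane, $\Phi/\phi$ has the divergent asymptotic expansion $-\sum_{n\ge0}(-1)^n(2n-1)!!\,a^{-2n-1}$. Suppose a nonzero polynomial vanished at $(a,\phi(a))$ for all these zeros. Since $\phi=1/\{2(\Phi/\phi)\}$ there, the expansion would satisfy a nontrivial polynomial equation over $\mathbb C(a)$. It would then converge, by the Newton–Puiseux theorem, which is a contradiction.

We can therefore choose $(K+1)^2$ zeros $a_h$ for which the square matrix with entries $a_h^j\phi(a_h)^k$ is invertible.

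*Recovering the coefficients.* Since $\Phi'$ never vanishes, $\Phi$ has a local inverse $a_h(u)$ through each $a_h$. The matrix remains uniformly invertible on a small disc about $u=1/2$. Solving the equations
$$f\{a_h(u)\}=\sum_{j,k}q_{jk}(u)\,a_h(u)^j\phi\{a_h(u)\}^k$$
bounds each $q_{jk}$ on this disc by $C\max_{|a|\le R}|f|$. Here $R$ is fixed, and large enough that $[-R,R]$ contains the support of $G$. Cauchy's estimates now give

$$\max_{|a|\le R}|f|\ge e^{-C_1m}.\tag{6}$$

*Returning to the real interval.* Expansion in Legendre polynomials gives $B\ge1$ such that $\max_{|a|\le R}|P|\le B^L\|P\|_{L^2(G)}$ for every polynomial $P$ of degree less than $L$.

On $|a|\le4BR$ we have $|f|\le e^{C_2m}$. So the Taylor polynomial of $f$ of degree $L-1$ differs from $f$ by at most $2(4B)^{-L}e^{C_2m}$ on $|a|\le R$. Hence
$$\max_{|a|\le R}|f|\le B^L\|f\|_{L^2(G)}+4^{1-L}e^{C_2m}.$$
Take $L$ to be a sufficiently large multiple of $m$ and compare with (6). ∎

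### A10. Proof of Theorem 4.3

*Part (a).* Let $G_1,\dots,G_{p-1}$ be uniform on disjoint compact subintervals of $[-M,M]$, in increasing order. Let $L_{\rho,\Delta}(x,v)$ be the conditional probability of the $m$ ordinal values given the $m$ values of $V$.

By (1), the cubic Taylor polynomial of $L_{\rho,\Delta}$ in $\rho$ is a linear combination of products
$$\prod_l\Phi(\Delta_l)^{i_l}\rho^{n_l}f_l(\Delta_l),\qquad i_l\le m,$$
with coefficients depending only on $(x,v)$. Each pair $(n_l,f_l)$ comes from the list
$$n=0:\ 1;\qquad n=1:\ \phi;\qquad n=2:\ a\phi,\ \phi^2;\qquad n=3:\ (a^2-1)\phi,\ a\phi^2,\ \phi^3.$$
These seven functions are linearly independent polynomials in $(a,\phi)$. By Lemma 4.2, the Gram matrix of the functions $\Phi^if$ has smallest eigenvalue at least $e^{-Cm}$.

Let $0<\rho_1\le1/4$ and $\rho_0=(1-e^{-C_1m})\rho_1$, with $C_1$ large. By (4), there are probability measures $G_l'$ on the same intervals such that
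$$\rho_1^n\int\Phi^if\,dG_l'=\rho_0^n\int\Phi^if\,dG_l$$
for all $i\le m$ and all $(n,f)$ in the list.

Let $P_0$ be the mixture of $L_{\rho_0,\Delta}$ over $\bigotimes_lG_l$, and $P_1$ the mixture of $L_{\rho_1,\Delta}$ over $\bigotimes_lG_l'$. The cubic Taylor polynomials have the same integrals. The derivatives in $\rho$ of (1), up to order four, are bounded by $C(1+|v|)^4$. Therefore
$$|P_1-P_0|\le\rho_1^4\,e^{Cm}\prod_i(1+|v_i|)^4.$$

Each level contains an interval of latent values of fixed length within $[-M-1,M+1]$. Hence $P_0\ge e^{-Cm}\prod_ie^{-v_i^2/4}$. Integrating against the normal law of $v$, the $\chi^2$ divergence for one group is at most $e^{Cm}\rho_1^8$.

Choose $\rho_1=N^{-1/8}e^{-C_2m}$ with $C_2$ large. The laws of the $N$ groups are then within total variation distance $1/2$. Le Cam's two-point inequality bounds the maximum risk below by $(\rho_1-\rho_0)/4$, which proves (a).

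*Part (b).* Put $r=N^{-\varepsilon/3}$. Under both hypotheses let $\Sigma_{23}=r^2$ and $\Sigma_{12}=\Sigma_{13}=\rho$. Take $\rho=r$ for $\Sigma^0$ and $\rho=r+r^2$ for $\Sigma^1$. Since $\Omega_{23}=(\rho^2-r^2)/\det\Sigma$ and $\det\Sigma\le1$, the stated separations hold.

Let $a$ be the cutoff of the first variable. Put $D=I(Z_1\le a)$, $u=\Phi(a)$ and $S_j=\operatorname{sign}Z_j$. The quantity $\tau=\mathbb ES_2S_3$ is the same under both hypotheses. With $w_1=\mathbb EDS_2$ and $w_2=\operatorname{cov}(D,S_2S_3)$,
$$4\,\mathbb P(D=1,S_2=s_2,S_3=s_3)=u(1+s_2s_3\tau)+(s_2+s_3)w_1+s_2s_3w_2 .$$
The cells with $D=0$ follow by subtraction from $(1+s_2s_3\tau)/4$.

The variable $Z_1$ depends on $(Z_2,Z_3)$ only through the standardized sum $V=(Z_2+Z_3)/\sqrt{2+2r^2}$, with which it has correlation $\rho\sqrt{2/(1+r^2)}$. By symmetry $\mathbb EVS_2S_3=0$. Also $\mathbb EH_2(V)S_2S_3=2/\pi+O(r^2)$. Applying (1) gives, under both hypotheses and uniformly for $|a|\le M$,
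$$z_1:=-\sqrt{\pi/2}\,\frac{w_1}{r}=\phi(a)+O(r),\qquad z_2:=-\frac\pi2\,\frac{w_2}{r^2}=a\phi(a)+O(r).$$

Fix $K\ge6/\varepsilon$ and let $G$ be uniform on $[-M,M]$. For hypothesis $h\in\{0,1\}$, let $f^h$ be the vector of functions $u^iz_1^jz_2^k$ with $i\le m$ and $j+k\le K$. Both vectors are entrywise within $O(r)$ of the vector of functions $\Phi^ia^k\phi^{j+k}$.

If $m\le c\log N$ with $c$ small, then $r\le e^{-C_3m}$ for any prescribed $C_3$. Lemma 4.2 then shows that the Gram matrix of $f^1$ has smallest eigenvalue at least $e^{-Cm}$. By (4), there is a probability measure $G'$ on $[-M,M]$ with $\int f^1\,dG'=\int f^0\,dG$.

Expand the law of one group in powers of $(w_1,w_2)$. The terms of total degree at most $K$ have equal integrals under $(\Sigma^0,G)$ and $(\Sigma^1,G')$. The remaining terms have $\ell_1$ norm at most
$$\sum_{j>K}\binom mj(Cr)^j\le2^m(Cr)^{K+1}.$$
For $N$ groups, the total variation distance is thus at most $N2^m(Cr)^{K+1}\le C2^m/N$. This tends to zero when $c\le1$, which proves (b). ∎
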